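# Hessian Conditions for Stationarity without Constraint Qualifications in Analytic and Semialgebraic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Fukushima showed that, under a linear independence constraint qualification, bounds on the Hessians of the Lagrangian improve the stationarity of the limits of a relaxation method for complementarity constraints. We study such bounds for general nonlinear programs with sufficiently smooth analytic or semialgebraic data, assuming no constraint qualification. Let $\kappa$ be the rank deficiency of the active gradients at a feasible limit point.

First, consider the second-order augmented Lagrangian method with bounded multiplier estimates, penalty parameters $\rho\to\infty$, and tolerances $O(1/\rho)$. Its limit is a KKT point or has an abnormal multiplier of index at most $\kappa-1$. This is the bound known for local minimizers, and it fails for $C^\infty$ data. Second, the limit of an approximate KKT sequence is a KKT point if the derivatives of the Lagrangian of orders $2,\dots,\kappa+1$ are bounded at the iterates. The order $\kappa+1$ is optimal. Third, for almost every linear perturbation of the objective, bounded Hessians alone suffice along stationary points of right-hand side relaxations at which the constraints with nonzero multipliers have linearly independent gradients.

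**Key words.** complementarity constraints, B-stationarity, constraint qualification, abnormal multiplier, augmented Lagrangian, subanalytic function.

## 1. Introduction

In [1], Lin and Fukushima approximated the mathematical program with complementarity constraints

$$\min f(z)\quad\text{s.t.}\quad g(z)\le0,\ \ h(z)=0,\ \ G(z)\ge0,\ \ H(z)\ge0,\ \ G_i(z)H_i(z)=0\ \ (i=1,\dots,m)\tag{1}$$

by the smooth problems

$$\begin{aligned}\min f(z)\quad\text{s.t.}\quad&g(z)\le0,\quad h(z)=0,\\&\Phi_{\epsilon,i}(z)=(G_i(z)+\epsilon)(H_i(z)+\epsilon)-\epsilon^2\ge0,\\&\Psi_{\epsilon,i}(z)=G_i(z)H_i(z)-\epsilon^2\le0\qquad(i=1,\dots,m).\end{aligned}\tag{2}$$

Their Theorems 3.4 and 3.5, whose proofs were corrected in [2], judge a limit of stationary points of (2) by the Hessians of the Lagrangian. A uniform lower bound on the tangent spaces gives M-stationarity, and one on the whole space gives B-stationarity. Both theorems assume the MPEC-LICQ, that is, linear independence of the gradients of the components of $g,h,G,H$ that vanish at the limit. However, the conditions on the Hessians make sense for every nonlinear program. We ask what they give when no constraint qualification is available.

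Existing convergence theory relies on such qualifications. For problem (1), Scholtes [3] obtains B-stationarity from second-order conditions, the MPEC-LICQ, and upper level strict complementarity. Recent methods with combinatorial steps reach B-stationary points under conditions of LICQ or MFCQ type [4, 5]. For general programs, augmented Lagrangian methods have KKT limits under cone continuity [6] or quasinormality [7]. Both imply Abadie's condition, which already fails for $xy=0$ at the origin. Second-order versions are studied in [8, 9], and on problem (1) they have M-stationary limits under the MPEC-LICQ [10].

For local minimizers there is also a theory without constraint qualifications. Let $\kappa$ be the rank deficiency of the active gradients. Passing to the limit in a penalty method shows that a minimizer that is not a KKT point has an abnormal multiplier of index at most $\kappa$ [11]. (These terms are defined in Section 2.) By using minimality, this can be improved to $\kappa-1$; see [12, Chapter 20] for equalities and [13] for inequalities. The difference matters: when $\kappa=1$, only the second bound excludes the crossing $xy=0$.

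We prove three results for a class of data that includes analytic and sufficiently smooth semialgebraic functions.

1. The bound $\kappa-1$ holds for feasible non-KKT limits of the second-order augmented Lagrangian method with tolerances $O(1/\rho)$, although these limits need not be minimizers (Section 3).
2. Bounds on the derivatives of the Lagrangian up to order $\kappa+1$, at the iterates only, force the limit of an approximate KKT sequence to be a KKT point. This gives a version of [1, Theorem 3.5] in which bounds on higher derivatives replace the MPEC-LICQ (Section 4).
3. For right-hand side relaxations and almost every linear perturbation of the objective, Hessian bounds like those in [1] suffice. If every constraint is relaxed, a uniform lower bound on the tangent spaces gives the bound $\kappa-1$ at non-KKT limits. A two-sided bound gives a KKT point if the constraints with nonzero multipliers have independent gradients at the iterates (Section 5).

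To our knowledge these results are new. The proofs replace a sequence by an arc and differentiate along it, a classical technique of singularity theory [14]. Analytic or semialgebraic structure has been used before to obtain approximate complementarity [15] and generic regularity [16, 17].

## 2. Preliminaries

We consider the problem

$$\min f(z)\quad\text{s.t.}\quad c_i(z)\le0\ \ (i\in\mathcal I),\qquad c_i(z)=0\ \ (i\in\mathcal E),\tag{3}$$

where $z\in\mathbb R^n$. Its Lagrangian is $L(z,\lambda)=f(z)+\lambda^Tc(z)$, and $\nabla$ always refers to $z$. For an index set $A$, let $c_A$ be $c$ with the components outside $A$ replaced by zero, and let $J_A$ be its Jacobian. Put

$$\mathcal T_A(z)=\ker J_A(z),\qquad\Lambda_A=\{\lambda:\ \lambda_i=0\ (i\notin A),\ \lambda_i\ge0\ (i\in\mathcal I)\}.$$

As in [1], a matrix $W$ is *bounded below with constant $\alpha$* on $\mathcal T$ if $d^TWd\ge-\alpha\|d\|^2$ for all $d\in\mathcal T$.

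Let $\bar z$ be feasible, let $\mathcal A=\{i:c_i(\bar z)=0\}$, and put

$$\kappa=|\mathcal A|-\operatorname{rank}J_{\mathcal A}(\bar z).$$

The point $\bar z$ is a *KKT point* if $\nabla L(\bar z,\lambda)=0$ for some $\lambda\in\Lambda_{\mathcal A}$. A KKT point is B-stationary, meaning that no direction tangent to the feasible set is a descent direction. The KKT points of (1) are its strongly stationary points.

An *abnormal multiplier* at $\bar z$ is a nonzero $\xi\in\Lambda_{\mathcal A}$ with $\nabla(\xi^Tc)(\bar z)=0$. We write $Q_\xi=\nabla^2(\xi^Tc)(\bar z)$. The *index* $\operatorname{ind}\xi$ is the number of negative eigenvalues of the restriction of $Q_\xi$ to $\mathcal T_{\mathcal A}(\bar z)$.

We call a set or map *tame* if it is globally subanalytic. **Throughout, the problem functions are $C^2$, and their restrictions to closed balls in their domains are tame**, except in examples that say otherwise. This includes all real analytic functions and all $C^2$ semialgebraic functions. We use the following standard facts [18, 19].

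**(T1)** Sets and maps defined from tame ones by first-order formulas are tame. In particular, derivatives are tame. A tame family of nonempty sets has a tame selection. A tame set of positive measure has nonempty interior, and so does a tame set that is dense in a ball. Tame maps admit $C^1$ cell decompositions.

**(T2)** A tame map $v$ on an interval $(0,s_0)$ has a convergent Puiseux expansion at $0$. Put $D=s\,d/ds$. Then either $v$ vanishes near $0$, or there are $\beta\in\mathbb Q$ and $\bar v\ne0$ such that

$$v(s)=s^\beta(\bar v+o(1)),\qquad D^lv(s)=s^\beta(\beta^l\bar v+o(1))\quad(l\ge1).$$

We call $\beta$ the order of $v$. In particular, $Dv=O(\|v\|)$, and $Dv\to0$ if $v$ has a finite limit.

Suppose that a tame set contains pairs $(z^k,\lambda^k)$ with $z^k\to\bar z$ and $\|\lambda^k\|\to\infty$. By (T1), it contains a tame arc $(z(s),\lambda(s))$ with $\|z(s)-\bar z\|\le s$ and $\|\lambda(s)\|\ge1/s$. We refer to selections of this kind as *passing to an arc*.

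## 3. Lower Bounds on the Tangent Space

The first theorem concerns infeasible points whose multipliers point roughly in the direction of the constraint violation, as they do in penalty methods.

**Theorem 3.1.** *Let $\bar z$ be feasible for (3), $A\subseteq\mathcal A$, $z^k\to\bar z$, and $\lambda^k\in\Lambda_A$ with $\|\lambda^k\|\to\infty$. Suppose that $\theta_k=(\lambda^k)^Tc(z^k)>0$ and that, for a constant $C$,*

$$\|\lambda^k\|\,\|c_A(z^k)\|\le C\theta_k,\qquad\|\nabla L(z^k,\lambda^k)\|\le C\theta_k.\tag{4}$$

*If $\nabla^2L(z^k,\lambda^k)$ is bounded below with constant $C\theta_k$ on $\mathcal T_A(z^k)$ for each $k$, then $\bar z$ has an abnormal multiplier $\xi$ with $\operatorname{ind}\xi\le\kappa-1$.*

*Proof.* We pass to an arc $(z(s),\lambda(s))$ that satisfies the same conditions. Along it, write

$$J=J_A(z),\qquad r=\nabla L(z,\lambda),\qquad W=\nabla^2L(z,\lambda),\qquad\theta=\lambda^Tc(z),\qquad u=Dz.$$

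By (T2), we have $u\to0$ and

$$c_A(z)=s^\beta(\bar c+o(1)),\qquad\lambda=s^{-\nu}(\xi+o(1)),$$

where $\beta,\nu>0$, $\bar c\ne0$, and $\xi\ne0$. After rescaling $s$, we may assume that $\|\xi\|=1$. The first inequality in (4) gives $\xi^T\bar c>0$. The second gives $r/\|\lambda\|\to0$, so $\xi$ is an abnormal multiplier.

Differentiating along the arc, we obtain

$$Ju=s^\beta(\beta\bar c+o(1)),\qquad Wu=Dr-J^TD\lambda,\qquad Dr=O(\theta).\tag{5}$$

Since $\theta=s^{\beta-\nu}(\xi^T\bar c+o(1))$, it follows that

$$u^TWu=u^TDr-(D\lambda)^TJu=(\beta\nu+o(1))\theta.$$

Thus the velocity of the arc is a direction of positive curvature. We also have $D(f(z))=r^Tu-\lambda^TJu=-(\beta+o(1))\theta$. The left side tends to zero by (T2), and hence $\theta\to0$.

For any $d\in\mathbb R^n$ and $\tau\in\mathbb R$, the vector $x=d+\tau u$ satisfies

$$x^TWx=d^TWd+2\tau\big(d^TDr-(D\lambda)^TJd\big)+\tau^2(\beta\nu+o(1))\theta.\tag{6}$$

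Let $S(s)=\mathcal T_A(z)+\mathbb Ru$. Since $Ju\ne0$, we have $\dim S(s)\ge n-|A|+1$. For $d\in\mathcal T_A(z)$, (5) and (6) give

$$x^TWx\ge\theta\big(-C\|d\|^2-C_1|\tau|\,\|d\|+(\beta\nu+o(1))\tau^2\big).$$

We insert $\|d\|\le\|x\|+\|u\|\,|\tau|$, use $u\to0$, and minimize over $\tau$. This yields a constant $C_2$ such that, for small $s$,

$$x^TWx\ge-C_2\theta\|x\|^2\qquad\text{for all }x\in S(s).\tag{7}$$

Choose $s\to0$ along a sequence for which $S(s)$ has constant dimension and converges to a subspace $\bar S$. Since $s^\nu W\to Q_\xi$, it follows from (7) that $Q_\xi$ is positive semidefinite on $\bar S$.

For $x\in S(s)$, the vector $Jx$ is a multiple of $Ju$. Hence, by (5), $J_A(\bar z)\bar x$ is a multiple of $\bar c$ for each $\bar x\in\bar S$. Because $\xi^TJ_A(\bar z)=0$ and $\xi^T\bar c>0$, this multiple is zero. Therefore $\bar S\subseteq\mathcal T_A(\bar z)$. Since also $\mathcal T_{\mathcal A}(\bar z)\subseteq\mathcal T_A(\bar z)$, we conclude that

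$$\operatorname{ind}\xi\le\dim\mathcal T_A(\bar z)-\dim\bar S\le|A|-\operatorname{rank}J_A(\bar z)-1\le\kappa-1.\qquad\square$$

We now turn to the augmented Lagrangian method. Let $\Pi$ be the projection onto $\Lambda_{\mathcal I\cup\mathcal E}$. Given $\rho_k>0$ and a multiplier estimate $\hat\lambda^k$, the method approximately minimizes

$$f(z)+\frac1{2\rho_k}\big\|\Pi(\hat\lambda^k+\rho_kc(z))\big\|^2.\tag{8}$$

At the computed point $z^k$, put

$$\lambda^k=\Pi(\hat\lambda^k+\rho_kc(z^k)),\qquad A_k=\mathcal E\cup\{i\in\mathcal I:\hat\lambda_i^k+\rho_kc_i(z^k)\ge0\}.$$

The second-order stopping rule with tolerance $\eta_k\ge0$ is

$$\|\nabla L(z^k,\lambda^k)\|\le\eta_k,\qquad\nabla^2L(z^k,\lambda^k)+\rho_kJ_{A_k}(z^k)^TJ_{A_k}(z^k)\succeq-\eta_kI.\tag{9}$$

Every local minimizer of (8) satisfies (9) with $\eta_k=0$. For this method we can say more about the abnormal multiplier.

**Definition 3.1.** An abnormal multiplier $\xi$ of unit length is *trapping* if $\operatorname{ind}\xi\le\kappa-1$ and there are $A\subseteq\mathcal A$ and $y^k\to\bar z$ with the following properties.

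(a) $\varphi_k=\|c_A(y^k)\|>0$ and $c_A(y^k)/\varphi_k\to\xi$.

(b) $\liminf_k\,(e^k)^TQ_\xi e^k/\varphi_k>0$ for every sequence $\{e^k\}$ such that

$$J_A(y^k)e^k=c_A(y^k)+o(\varphi_k),\qquad\|e^k\|^2=O(\varphi_k).\tag{10}$$

Property (b) implies that short inexact Newton steps $-e^k$ for the equation $c_A=0$ leave a fixed fraction of the violation.

**Theorem 3.2.** *Let $\rho_k\to\infty$, and let $\{\hat\lambda^k\}$ and $\{\rho_k\eta_k\}$ be bounded. Suppose that $z^k$ satisfies (9) and converges to a feasible point $\bar z$. If $\bar z$ has no trapping multiplier, then $\{\lambda^k\}$ is bounded and $\bar z$ is a KKT point.*

*Proof.* For large $k$ we have $A_k\subseteq\mathcal A$. Hence it suffices to prove that $\{\lambda^k\}$ is bounded. Assume the contrary, and take a subsequence with $\|\lambda^k\|\to\infty$ and $A_k=A$. We pass to an arc $(z,\lambda,\hat\lambda,\rho)(s)$ that satisfies the same relations, with $\hat\lambda$ bounded and tolerance $O(1/\rho)$.

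Put $\varphi=\|c_A(z)\|$. Since $\lambda=\rho c_A(z)+O(1)$, the vectors $\lambda/\|\lambda\|$ and $c_A(z)/\varphi$ have the same limit $\xi$, and

$$\theta=\lambda^Tc(z)\sim\|\lambda\|\varphi\sim\rho\varphi^2\sim\|\lambda\|^2/\rho.\tag{11}$$

In particular, $1/\rho=o(\theta)$. The proof of Theorem 3.1 therefore applies to this arc, and $\xi$ is an abnormal multiplier with $\operatorname{ind}\xi\le\kappa-1$.

Take $s_k\to0$ and $y^k=z(s_k)$, so that (a) holds. Let $e=e^k$ satisfy (10), and put $d=\beta e-u$. Then $d\to0$ and, by (5), $Jd=o(\varphi)$. From (5), (9), and (11) we obtain

$$d^TWd\ge-o(\theta),\qquad d^TDr=o(\theta),\qquad(D\lambda)^TJd=o(\theta).$$

Thus (6) with $\tau=1$ gives $\beta^2e^TWe\ge(\beta\nu-o(1))\theta$. Since $W=\|\lambda\|(Q_\xi+o(1))$ and $\|e\|^2=O(\varphi)$, it follows that

$$e^TQ_\xi e\ge(\nu/\beta-o(1))\varphi.$$

So $\xi$ is trapping, which is a contradiction. $\square$

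**Corollary 3.1.** *In Theorem 3.2, the absence of trapping multipliers follows from each of these conditions:*

(i) *$\operatorname{ind}\xi\ge\kappa$ for every abnormal multiplier $\xi$;*

(ii) *quasinormality, that is, there are no abnormal $\xi$ and $y^k\to\bar z$ such that $\xi_ic_i(y^k)>0$ whenever $\xi_i\ne0$;*

(iii) *problem (3) is problem (1), and the MPEC-LICQ holds at $\bar z$.*

*Proof.* Cases (i) and (ii) are immediate from Definition 3.1. In case (iii), let $\xi$, $A$, and $y=y^k$ satisfy (a), and write $\varphi=\varphi_k$. We show that (b) fails.

Consider the components $\psi$ of $g,h,G,H$ that vanish at $\bar z$. First select each $\psi$ for which $\psi$ or $-\psi$ is a constraint in $A$. These satisfy $|\psi(y)|\le\varphi$. Then, for each product $G_iH_i$ in $A$ that has no selected factor, select a factor of least absolute value at $y$. This value is at most $\varphi^{1/2}$. By the MPEC-LICQ, there is $e$ with $\|e\|^2=O(\varphi)$ such that $\nabla\psi(y)^Te$ equals $\psi(y)$ for the selected $\psi$ and is zero for the other $\psi$.

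Let $G_iH_i$ be a product in $A$. There are three cases.

- If $G_i(\bar z)=0<H_i(\bar z)$, then $\nabla G_i(y)^Te=G_i(y)=O(\varphi)$. The symmetric case is the same.
- If both factors vanish at $\bar z$ and exactly one is selected, then the derivative of the other along $e$ is zero.
- If both factors are selected, then both values and both derivatives along $e$ are $O(\varphi)$.

In each case,

$$\nabla(G_iH_i)(y)^Te=G_i(y)H_i(y)+o(\varphi),\qquad(\nabla G_i(\bar z)^Te)(\nabla H_i(\bar z)^Te)=o(\varphi).$$

Hence (10) holds. By the MPEC-LICQ and $\nabla(\xi^Tc)(\bar z)=0$, the function $\xi^Tc$ is a linear combination of the functions $(G_i-G_i(\bar z))(H_i-H_i(\bar z))$ with $G_iH_i$ in $A$. Therefore $e^TQ_\xi e=o(\varphi)$. $\square$

When $\kappa=1$, condition (i) is exact in the following sense.

**Proposition 3.1.** *Let $c$ be analytic, $\mathcal I=\emptyset$, and $\kappa=1$. Let $\xi$ be an abnormal multiplier such that the restriction of $Q_\xi$ to $\mathcal T_{\mathcal A}(\bar z)$ is not zero. If (i) fails, then there is an objective, analytic near $\bar z$, for which $\bar z$ is not a KKT point but is a limit of strict local minimizers of (8), with $\rho_k\to\infty$ and $\{\hat\lambda^k\}$ bounded.*

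*Proof.* We may assume that $\|\xi\|=1$ and that $Q_\xi$ is positive semidefinite on $\mathcal T_{\mathcal A}(\bar z)$. After an orthogonal transformation of $c$, its last component is $\xi^Tc$, and the others have independent gradients. By the splitting lemma, there are analytic coordinates $(v,x,y)$ centered at $\bar z$, with $\dim x\ge1$, in which

$$c=\big(v,\ \|x\|^2+q(y)+v^Tp(v,x,y)\big),\qquad q(y)=O(\|y\|^3),\qquad p(0)=0.$$

Let $f=-x_1+\|y\|^2$. Then $\bar z$ is not a KKT point.

At the point $v=0$, $x=(s,0,\dots,0)$, $y=0$, take $\rho=1/(2s^3)$ and $\hat\lambda=(-p/(2s),0)$. This estimate is bounded as $s\downarrow0$. The gradient of (8) vanishes at the point. For a constant $C$, its second derivative in the direction $d=(d_v,d_x,d_y)$ is at least

$$\frac{\|d_v\|^2}{2s^3}+\frac{\|d_x\|^2}{s}+2\|d_y\|^2-\frac Cs\|d_v\|\,\|d\|.$$

This is positive for $d\ne0$ when $s$ is small. $\square$

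**Example 3.1.** We take equality constraints and $\hat\lambda^k=0$.

(a) *The bound $\kappa-1$ is attained.* Let $f=x$ and $c=(x^2-y^2,2xy)$. The global minimizers of (8) converge to the origin, which is not a KKT point. Here $\kappa=2$, and every abnormal multiplier has index $1$.

(b) *The tolerance $O(1/\rho_k)$ is optimal.* Let $f=-x$ and $c=xy$. Condition (i) holds at the origin, which is not B-stationary. Suppose that $\eta_k\to0$ and $\rho_k\eta_k\to\infty$, and put

$$y=(3/(\rho_k\eta_k))^{1/4},\qquad x=1/(\rho_ky^2).$$

These points tend to the origin. The gradient and the matrix in (9) are

$$\begin{pmatrix}0\\x/y\end{pmatrix},\qquad\begin{pmatrix}1/x&2/y\\2/y&x/y^2\end{pmatrix}.$$

Since $\eta_k=3x/y^2$, condition (9) holds for large $k$.

(c) *Smoothness cannot replace tameness.* Let $c=xy$, and let $f=-x+e^{-1/y^2}\sin^2(1/y)$, extended smoothly to $y=0$. Each point $(0,1/(j\pi))$ is a strict local minimizer of (3), and hence a limit of local minimizers of (8). A diagonal sequence of these converges to the origin, which is not B-stationary.

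## 4. Bounds on the Whole Space

The Bochnak–Łojasiewicz inequality [20] states that $|\phi(z)|\le C\|z\|\,\|\nabla\phi(z)\|$ near $0$ when $\phi$ is analytic and $\phi(0)=0$. We need a version that is uniform over a linear space of functions. Its proof uses the Vandermonde argument familiar from bounds on root multiplicities of sparse polynomials.

**Lemma 4.1.** *Let $V$ be a linear space, of dimension at most $p$, of tame $C^p$ functions on a ball around $0$, all vanishing at $0$. Then there are a constant $C$ and a neighborhood of $0$ on which*

$$|\phi(z)|\le C\sum_{l=1}^{p}\|z\|^l\,\|\nabla^l\phi(z)\|\qquad\text{for all }\phi\in V.\tag{12}$$

*Proof.* Let $\{\phi_i\}$ be a basis of $V$, and assume that the assertion is false. After normalizing $\phi(z)=1$ and passing to an arc, we obtain $z(s)\to0$ and coefficients $b_i(s)$ such that

$$\sum_ib_i\phi_i(z)=1,\qquad\|z\|^l\Big\|\sum_ib_i\nabla^l\phi_i(z)\Big\|\to0\quad(1\le l\le p).\tag{13}$$

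Put $v_i(s)=\phi_i(z(s))$. By the chain rule, $D^lv_i$ is a sum of terms $\nabla^q\phi_i(z)[D^{l_1}z,\dots,D^{l_q}z]$ with $1\le q\le l$, and the form of this sum does not depend on $i$. Since $D^jz=O(\|z\|)$ for every $j$, (13) gives

$$\sum_ib_iD^lv_i\to0\qquad(1\le l\le p).\tag{14}$$

After a constant change of basis, $v_1,\dots,v_r$ have distinct orders $\nu_1,\dots,\nu_r$, and the other $v_i$ vanish identically. Here $r\le p$, and the orders are positive because $v_i\to0$. By (T2), (14) becomes

$$\sum_{i=1}^r(\nu_i^l+o(1))\,b_iv_i\to0\qquad(1\le l\le r).$$

The matrix $(\nu_i^l)$ is nonsingular. Hence $b_iv_i\to0$ for every $i$, which contradicts the first relation in (13). $\square$

For a feasible point $\bar z$ and $j\ge1$, let $K_j$ be the space of all vectors $\xi$ supported on $\mathcal A$, with no sign restriction, such that

$$\nabla^l(\xi^Tc)(\bar z)=0\qquad(l=1,\dots,j).$$

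Put $\kappa_j=\dim K_j$. Then $\kappa=\kappa_1\ge\kappa_2\ge\cdots$.

**Theorem 4.1.** *Let $\bar z$ be feasible for (3), let $N=j+\kappa_j$ for some $j\ge1$, and let $f$ and $c$ be $C^N$. Suppose that $z^k\to\bar z$, $\lambda^k\in\Lambda_{\mathcal A}$, and $\nabla L(z^k,\lambda^k)\to0$. If the sequences $\{\nabla^lL(z^k,\lambda^k)\}$ are bounded for $2\le l\le N$, then $\bar z$ is a KKT point. In particular, one may take $N=\kappa+1$.*

*Proof.* For a vector $\lambda$ supported on $\mathcal A$, put

$$F_\lambda=\big(\nabla(\lambda^Tc),\dots,\nabla^j(\lambda^Tc)\big).$$

By assumption, $F_{\lambda^k}$ and its derivatives up to order $\kappa_j$ are bounded at $z^k$. Write $\lambda^k=\xi^k+\zeta^k$ with $\xi^k\in K_j$ and $\zeta^k\perp K_j$. By the definition of $K_j$ and continuity, there is $C_0$ such that $\|\zeta^k\|\le C_0\|F_{\zeta^k}(z^k)\|$ for large $k$.

As $\xi$ ranges over $K_j$, each component of $F_\xi$ ranges over a space of dimension at most $\kappa_j$ whose members vanish at $\bar z$. Lemma 4.1 and the identity $F_{\xi^k}=F_{\lambda^k}-F_{\zeta^k}$ therefore give

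$$\|F_{\xi^k}(z^k)\|\le C\sum_{l=1}^{\kappa_j}\|z^k-\bar z\|^l\,\|\nabla^lF_{\xi^k}(z^k)\|=o(1+\|\zeta^k\|).$$

Consequently $\|\zeta^k\|\le O(1)+o(\|\zeta^k\|)$. Thus $\{\zeta^k\}$ is bounded and $F_{\xi^k}(z^k)\to0$. It follows that

$$\nabla L(\bar z,\lambda^k)=\nabla L(\bar z,\zeta^k)=\nabla L(z^k,\zeta^k)+o(1)=\nabla L(z^k,\lambda^k)+o(1)\to0.$$

Hence $-\nabla f(\bar z)$ lies in the closure of $J_{\mathcal A}(\bar z)^T\Lambda_{\mathcal A}$. This cone is polyhedral and therefore closed, so $\bar z$ is a KKT point. $\square$

**Example 4.1.** We again take equality constraints.

(a) *The order $\kappa+1$ is optimal for every $\kappa\ge1$.* Let $f=x$ and $c_i=xy^i$ for $i=1,\dots,\kappa$. At the feasible point $(0,s)$, choose the multipliers so that $L=x(1-y/s)^\kappa$. All derivatives of $L$ of orders $1,\dots,\kappa$ vanish there. The limit $(0,0)$ has rank deficiency $\kappa$ and is not B-stationary.

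(b) *A lower bound is not enough.* Let $f=z$, $c=z^2$, $z^k\uparrow0$, and $\lambda^k=-1/(2z^k)$. The Hessians are positive, but $0$ is not a KKT point.

(c) *No order suffices for $C^\infty$ data.* Let $\chi$ be smooth, supported in $(3/4,5/4)$, and equal to $1$ near $1$. Put $f=z$, $c(0)=0$, and $c'(z)=\sum_{k\ge1}2^{-k^2}\chi(2^kz)$. With $z^k=2^{-k}$ and $\lambda^k=-2^{k^2}$, all derivatives of $L$ vanish at $z^k$, but $0$ is not a KKT point.

We now remove the MPEC-LICQ from [1, Theorem 3.5], at the price of higher derivatives. The Lagrangian of (2) is

$$L_\epsilon=f+\lambda^Tg+\mu^Th-\delta^T\Phi_\epsilon+\gamma^T\Psi_\epsilon.$$

Let $\sigma$ be the number of components of $g,h,G,H$ that vanish at $\bar z$, minus the rank of their gradients. The MPEC-LICQ means that $\sigma=0$.

**Theorem 4.2.** *Let $\epsilon_k\downarrow0$, and let $z^k\to\bar z$ be stationary points of (2) with $\epsilon=\epsilon_k$ and multipliers $\lambda^k,\mu^k,\delta^k,\gamma^k$. Suppose that the data are $C^{2\sigma+2}$. If the derivatives of $L_{\epsilon_k}(\cdot,\lambda^k,\mu^k,\delta^k,\gamma^k)$ of orders $2,\dots,2\sigma+2$ at $z^k$ are bounded, then $\bar z$ is a strongly stationary, and hence B-stationary, point of (1).*

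*Proof.* At a feasible point of (2), both $G_i+\epsilon$ and $H_i+\epsilon$ are positive, since otherwise both are negative and $G_iH_i>\epsilon^2$. Hence $G_i+H_i\ge0$ by the arithmetic-geometric mean inequality, and $\bar z$ is feasible for (1). Let $B=\{i:G_i(\bar z)=H_i(\bar z)=0\}$.

We first show that

$$\epsilon_k\delta_i^k\to0\qquad(i\notin B).\tag{15}$$

If this fails for some $i$, we pass to an arc of stationary points and multipliers on which $\epsilon\to0$, $z\to\bar z$, and $\epsilon\delta_i$ is bounded away from zero. For small $s$, either a multiplier vanishes identically or its constraint does. Differentiating the identity $f=L_\epsilon$ along the arc therefore gives

$$D(f(z))=-\sum_{l=1}^m\big(\delta_l(G_l+H_l)+2\epsilon\gamma_l\big)\,D\epsilon.$$

The left side tends to zero, $D\epsilon/\epsilon$ has a positive limit, and all terms of the sum are nonnegative. So $\epsilon\delta_i(G_i+H_i)\to0$. This is impossible because $G_i(\bar z)+H_i(\bar z)>0$, and (15) follows.

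Now form problem (3) with these constraints:

- as inequalities, the $g_l$ active at $\bar z$, together with $-G_i$ and $-H_i$ for $i\in B$;
- as equalities, the components of $h$ and all products $G_iH_i$.

Keep the multipliers of $g$ and $h$. Give $-G_i$ and $-H_i$ the multiplier $\epsilon_k\delta_i^k\ge0$, and give $G_iH_i$ the multiplier $\gamma_i^k-\delta_i^k$. For large $k$, the resulting Lagrangian differs from $L_{\epsilon_k}$ by a constant plus $\sum_{i\notin B}\epsilon_k\delta_i^k(G_i+H_i)$. By (15) and Theorem 4.1 with $j=2$, it remains to show that $\kappa_2\le2\sigma$.

Let $\xi\in K_2$. The products with $i\in B$ have zero gradient at $\bar z$. The gradients of the other constraints are nonzero multiples of those in the definition of $\sigma$, so their coefficients in $\xi$ lie in a space of dimension $\sigma$. If these coefficients vanish, then the remaining ones satisfy

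$$\sum_{i\in B}\xi_i\big(\nabla G_i\nabla H_i^T+\nabla H_i\nabla G_i^T\big)(\bar z)=0.$$

Deleting $\sigma$ suitable gradients leaves an independent family and affects at most $\sigma$ pairs. The matrices of the unaffected pairs are linearly independent. Hence the solution space of the last equation has dimension at most $\sigma$, and $\kappa_2\le2\sigma$. $\square$

Under the MPEC-LICQ, the only possibly unbounded part of $\nabla^2L_{\epsilon_k}$ is a combination of the indefinite matrices in the last display, evaluated at $z^k$. A lower bound on the Hessians is then equivalent to a two-sided bound. So the case $\sigma=0$ is [1, Theorem 3.5] for tame data.

Combining Sections 3 and 4, we can also treat some constraints whose gradient and Hessian both vanish at the limit.

**Corollary 4.1.** *Suppose that (3) has a single constraint and that $c$ is harmonic, for example a multilinear polynomial such as the determinant of a square matrix of independent variables. Let $\rho_k,\hat\lambda^k,\eta_k,z^k,\bar z$ be as in Theorem 3.2. Then $\bar z$ is a KKT point, with no assumption on its abnormal multipliers.*

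*Proof.* We may assume that $\{\lambda^k\}$ is unbounded, and we take the arc from the proof of Theorem 3.2. Since $|A|=1$, we have $S(s)=\mathbb R^n$. By (7), $W$ is bounded below on the whole space. Its trace is $\Delta f(z)$, which is bounded, so $W$ is bounded. Moreover, $r\to0$ and $\kappa=1$. Theorem 4.1 applies to any sequence on the arc with $s\to0$. $\square$

## 5. Almost All Objective Functions

Theorem 3.1 needs a small lower bound, and Theorem 4.1 needs higher derivatives. We now show that, for relaxation methods, only exceptional objectives make these demands.

Fix a vector $w\ge0$. For $a\in\mathbb R^n$ and $t>0$, consider

$$\min f(z)-a^Tz\quad\text{s.t.}\quad c_i(z)\le tw_i\ \ (i\in\mathcal I),\qquad-tw_i\le c_i(z)\le tw_i\ \ (i\in\mathcal E).\tag{16}$$

Scholtes's relaxation [3] has this form. We combine the two multipliers of an index in $\mathcal E$ into one, so that stationarity reads $\nabla L(z,\lambda)=a$. The tangent space at $z$ is $\mathcal T_A(z)$, where $A$ is the active set in (16). In this section, KKT points refer to (3) with the objective $f(z)-a^Tz$.

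**Lemma 5.1.** *Let $\mathcal S$ be a tame set of tuples $(a,t,z,\lambda)$ with $t>0$, and let $\mathcal B$ be a tame set of pairs $(a,\bar z)$. Suppose that, for each $a$ in a set of positive measure, there are tuples $(a,t_k,z^k,\lambda^k)\in\mathcal S$ with $t_k\to0$ and $z^k\to\bar z$, where $(a,\bar z)\in\mathcal B$.*

*Then there are a closed ball $U$ of positive radius, a number $t_0>0$, and tame $C^1$ maps $z(a,t)$, $\lambda(a,t)$ on $U\times(0,t_0)$ and $\bar z(a)$ on $U$, such that*

$$(a,t,z(a,t),\lambda(a,t))\in\mathcal S,\qquad(a,\bar z(a))\in\mathcal B,$$

*and $z(\cdot,t)\to\bar z(\cdot)$ uniformly on $U$ as $t\to0$.*

*Proof.* The set of all $a$ with the stated property is tame, so it has nonempty interior. Select $\bar z(a)$ tamely, and put

$$\omega(a,t)=\inf\{\|z-\bar z(a)\|:(a,t,z,\lambda)\in\mathcal S\}.$$

For each such $a$, tameness in $t$ implies that $\omega(a,t)$ is finite for small $t$ and tends to zero. Select $(z,\lambda)(a,t)$ tamely with $\|z(a,t)-\bar z(a)\|\le\omega(a,t)+t$. Cell decomposition gives $U$ and $t_0$ on which the maps are $C^1$.

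For each integer $j\ge1$, the closed sets

$$U_{jl}=\{a\in U:\|z(a,t)-\bar z(a)\|\le1/j\ \text{ for all }t<t_0/l\},\qquad l=1,2,\dots,$$

cover $U$. By Baire's theorem, the points that lie, for every $j$, in the interior of some $U_{jl}$ are dense in $U$. They form a tame set, because the same condition can be written with real $j,l\ge1$. This set therefore contains a smaller closed ball, on which the convergence is uniform by compactness. $\square$

The next theorem uses the hypothesis on the Hessians made in [1, Theorem 3.4].

**Theorem 5.1.** *Let every $w_i$ be positive. For almost every $a\in\mathbb R^n$, the following holds. Let $t_k\downarrow0$, and let $z^k\to\bar z$ be stationary points of (16) with $t=t_k$ and multipliers $\lambda^k$. If the matrices $\nabla^2L(z^k,\lambda^k)$ are bounded below with a common constant on the tangent spaces, then $\bar z$ is a KKT point or has an abnormal multiplier of index at most $\kappa-1$.*

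*Proof.* By taking subsequences and countable unions of null sets, we may fix a ball containing the points, an integer $M$ as the common constant, the active set $A$, and a vector $b$ with $c_A(z^k)=t_kb$. Let $\mathcal S$ be the set of stationary tuples with these properties. Let $\mathcal B$ be the set of pairs $(a,\bar z)$, with $\bar z$ feasible and in the ball, for which the conclusion fails.

If the theorem is false, then Lemma 5.1 applies for one such choice. Let $a_0$ be the center of $U$, and put $\bar z_0=\bar z(a_0)$. Choose $\alpha\ge M$ so that $I+\alpha\bar z'(a_0)$ is nonsingular. Then $a_0$ is a nondegenerate solution of

$$a+\alpha\bar z(a)=a_0+\alpha\bar z_0.$$

By uniform convergence and the stability of the Brouwer degree, for small $t$ there are points $a_t\to a_0$ such that

$$a_t+\alpha z(a_t,t)=a_0+\alpha\bar z_0.\tag{17}$$

Put $z_t=z(a_t,t)$ and $\lambda_t=\lambda(a_t,t)$. Then $z_t\to\bar z_0$. By (17), $z_t$ is stationary, with multiplier $\lambda_t$, for the constraints of (16) and the fixed objective

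$$\tilde f(z)=f(z)-a_0^Tz+\frac\alpha2\|z-\bar z_0\|^2.$$

The Hessian of the new Lagrangian is positive semidefinite on $\mathcal T_A(z_t)$.

If $\{\lambda_t\}$ has a bounded subsequence as $t\to0$, then $\bar z_0$ is a KKT point for $a_0$. Otherwise, note that $\lambda_t^Tc(z_t)=t\sum_iw_i|(\lambda_t)_i|$. Since all $w_i$ are positive, (4) holds. Theorem 3.1, applied to $\tilde f$, gives an abnormal multiplier of index at most $\kappa-1$. Both cases contradict $(a_0,\bar z_0)\in\mathcal B$. $\square$

**Theorem 5.2.** *Let $w\ge0$. For almost every $a\in\mathbb R^n$, the following holds. Let $t_k\downarrow0$, and let $z^k\to\bar z$ be stationary points of (16) with $t=t_k$ and multipliers $\lambda^k$. Suppose that, for each $k$, the gradients $\nabla c_i(z^k)$ with $\lambda_i^k\ne0$ are linearly independent. If $\{\nabla^2L(z^k,\lambda^k)\}$ is bounded, then $\{\lambda^k\}$ is bounded and $\bar z$ is a KKT point.*

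*Proof.* As before, we fix a ball, an integer bound $M$ for the norms of the Hessians, the support $A$ of the multipliers, and $b$ with $c_A(z^k)=t_kb$. We drop the components outside $A$ and write $J=J_A$. It suffices to show that $J(\bar z)$ has full row rank. Indeed, the multipliers are then bounded along each of the finitely many subsequences with fixed $A$ and $b$.

Suppose that this fails for a set of $a$ of positive measure. We apply Lemma 5.1, where $\mathcal S$ consists of the stationary tuples with the above properties and with $J(z)$ of full row rank, and $\mathcal B$ consists of the pairs with $J(\bar z)$ rank deficient. Let $U$ have center $a_0$ and radius $R$. The selected maps solve

$$\nabla L(z,\lambda)=a,\qquad c_A(z)=tb.\tag{18}$$

Differentiating in $a$, we obtain

$$\nabla^2L\;\partial_az+J^T\partial_a\lambda=I,\qquad J\,\partial_az=0.$$

Hence $\nabla^2L$, followed by the orthogonal projection onto $\ker J$, maps $\ker J$ onto itself. Since $J$ has full row rank, the Jacobian of (18) with respect to $(z,\lambda)$ is nonsingular at every selected solution.

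Fix $t$, and put $z_t=z(a_0,t)$ and $\lambda_t=\lambda(a_0,t)$. Let $\xi$ satisfy $\|J(z_t)^T\xi\|\le R$. For $\tau\in[0,1]$, the pair $(z_t,\lambda_t+\tau\xi)$ solves (18) with $a=a_0+\tau J(z_t)^T\xi\in U$. The set of $\tau$ for which it equals the selected solution contains $0$. This set is closed by continuity and open by the implicit function theorem, so it contains $1$. Thus $\|\nabla^2L(z_t,\lambda_t+\xi)\|\le M$. By subtraction and homogeneity,

$$\|\nabla^2(\xi^Tc)(z_t)\|\le\frac{2M}{R}\,\|\nabla(\xi^Tc)(z_t)\|\qquad\text{for all }\xi\text{ and all }t\in(0,t_0).\tag{19}$$

Now fix $\xi\ne0$, and put $v(t)=\nabla(\xi^Tc)(z_t)$, which is not zero. By (19),

$$\|v'(t)\|\le\frac{2M}{R}\,\Big\|\frac{dz_t}{dt}\Big\|\,\|v(t)\|.$$

The arc $z_t$ has finite length near $t=0$ by (T2). Therefore $\log\|v(t)\|$ stays bounded as $t\to0$, and $J(\bar z(a_0))^T\xi\ne0$. Since $\xi\ne0$ was arbitrary, this contradicts the rank deficiency of $J(\bar z(a_0))$. $\square$

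**Example 5.1.** The exceptional set in Theorem 5.2 need not be empty. Let $a=0$ and $f=x-2y^2$, with the relaxed constraints $xy=0$ and $xy^2+y^4\le t$. For $t=s^4$, the point $(0,s)$ is stationary with multipliers $-2/s$ and $1/s^2$. The two gradients are independent there, and $\nabla^2L=\operatorname{diag}(0,8)$. The limit $(0,0)$ is not B-stationary.

## 6. Concluding Remarks

The hypotheses above play different roles. Condition (9) holds at every local minimizer of the subproblems, so Theorem 3.2 is a convergence theorem for the method. The two-sided bounds in Theorems 4.1, 4.2, and 5.2 are tests on a given sequence, like the eigenvalue condition in [1], and they need not be satisfied.

The results of Sections 3 and 5 do not cover the relaxation (2), because $\Phi_\epsilon$ is not a right-hand side perturbation. We do not know whether Theorem 5.2 holds for (2), or whether the order $2\sigma+2$ in Theorem 4.2 is optimal.

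## References

[1] G.-H. Lin and M. Fukushima, A modified relaxation scheme for mathematical programs with complementarity constraints, *Ann. Oper. Res.* 133 (2005), 63–84.

[2] Erratum to [1], with corrected proofs of Theorems 3.4 and 3.5.

[3] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM J. Optim.* 11 (2001), 918–936.

[4] A. Nurkanović and S. Leyffer, A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints, arXiv:2501.13835.

[5] E. G. Birgin and J. M. Martínez, Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity, arXiv:2611.08404.

[6] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva, A cone-continuity constraint qualification and algorithmic consequences, *SIAM J. Optim.* 26 (2016), 96–110.

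[7] R. Andreani, N. S. Fazzio, M. L. Schuverdt, and L. D. Secchin, A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences, *SIAM J. Optim.* 29 (2019), 743–766.

[8] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt, Second-order negative-curvature methods for box-constrained and general constrained optimization, *Comput. Optim. Appl.* 45 (2010), 209–236.

[9] R. Andreani, G. Haeser, A. Ramos, and P. J. S. Silva, A second-order sequential optimality condition associated to the convergence of optimization algorithms, *IMA J. Numer. Anal.* 37 (2017), 1902–1929.

[10] R. Andreani, L. D. Secchin, and P. J. S. Silva, Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints, *SIAM J. Optim.* 28 (2018), 2574–2600.

[11] A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, 2000.

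[12] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[13] A. V. Arutyunov, D. Yu. Karamzin, and F. L. Pereira, Necessary optimality conditions for problems with equality and inequality constraints: abnormal case, *J. Optim. Theory Appl.* 140 (2009), 391–408.

[14] J. Milnor, *Singular Points of Complex Hypersurfaces*, Princeton University Press, 1968.

[15] R. Andreani, J. M. Martínez, and B. F. Svaiter, A new sequential optimality condition for constrained optimization and algorithmic consequences, *SIAM J. Optim.* 20 (2010), 3533–3554.

[16] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* 26 (2016), 513–534.

[17] J. Bolte, A. Hochart, and E. Pauwels, Qualification conditions in semialgebraic programming, *SIAM J. Optim.* 28 (2018), 1867–1891.

[18] L. van den Dries, A generalization of the Tarski–Seidenberg theorem, and some nondefinability results, *Bull. Amer. Math. Soc.* 15 (1986), 189–193.

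[19] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996), 497–540.

[20] J. Bochnak and S. Łojasiewicz, A converse of the Kuiper–Kuo theorem, in *Proceedings of Liverpool Singularities Symposium I*, Lecture Notes in Math. 192, Springer, 1971, 254–261.
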